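# The Communication Cost of Decoding Linear Codes over Large-Alphabet Partial-Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many bits a decoder for the $q$-ary partial erasure channel must communicate. With probability $\varepsilon$, this channel replaces a symbol by a random set of $M$ candidates. We fix $\varepsilon$ and the rate $R$, put $t=\varepsilon/(1-R)$, and let $q\to\infty$ with $M\ge\log^2q$ and with $R$ bounded away from capacity from below. Over all GF($q$)-linear codes and all interactive decoders, the optimal number of bits per symbol is $\Theta(\log q)$ for $t<1$, $\Theta(M)$ for $1<t<2$, and $\Theta(M\log M)$ for $t>2$. The upper bound in the middle range assumes $M^2=o(q)$. In particular, when $t>2$ and $M$ is a fixed power of $q$, sending the candidate sets in full is optimal up to a constant factor. Nonlinear codes need only $O(\log q)$ bits per symbol in all three ranges.

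## I. Introduction

A fast read of a many-level memory cell may narrow down the stored level without identifying it. Cohen and Cassuto [1], [2] modeled this by the *$q$-ary partial erasure channel* (QPEC), and gave a decoder for GF($q$) LDPC codes whose messages are sets of symbols. Their decoder can tolerate many more partial erasures than an erasure decoder. However, a variable node now sends up to $M\log q$ bits instead of $\log q$, and $M$ is exponential in the number of unread bits. Non-binary decoders commonly shorten their messages [3], so it is natural to ask whether hashing, truncation, interaction or a better code could give the same gain more cheaply. We show that for linear codes over large fields, with $M\ge\log^2q$, any fixed gain in rate over the erasure capacity costs $\Omega(M)$ bits per symbol. A second threshold appears at two partial erasures per parity check, beyond which the cost is $\Omega(M\log M)$.

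We know of no earlier lower bound for this problem beyond the trivial $R\log q$. Bounds on decoding complexity such as [4] concern the gap to capacity over a fixed alphabet. The closest results come from communication complexity. Disjointness of two $M$-sets costs $\Theta(M)$ bits [5], [6], as does finding their intersection [7]; this is the analogue of one check of degree two. Göös, Gur, Jain and Li [8] prove a two-party lower bound for finding a folded Reed–Solomon codeword inside random lists, with no transmitted word. Our bounds apply to every linear code and have matching protocols. Linearity is also known to increase the output list size in list recovery [9], which is a different resource.

Our converse reveals a symbol once too much has been said about it, in the spirit of the structure-versus-randomness method of [8], [10]. It also uses a restriction estimate of the kind found in [11], and a discrete Brascamp–Lieb inequality [12], which was applied to list recovery in [13].

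Section II defines the model and states the main result. Section III gives the protocols. Section IV develops the lower-bound method, and Section V applies it at the two thresholds.

## II. QPEC: Channel and Decoder Models

### A. Channel model

Write $\mathbb F=\mathrm{GF}(q)$ and $\log=\log_2$. A uniformly chosen codeword $X\in\mathbb F^n$ is stored in $n$ cells. Independently for each cell, the output $Y_i$ is $\{X_i\}$ with probability $1-\varepsilon$. Otherwise it is a uniformly random $M$-subset of $\mathbb F$ containing $X_i$, which we call a *list*. The noise sets $\Delta_i=Y_i-X_i$ are independent of $X$.

The capacity is $1-\varepsilon\log_qM$ [1]. We call $t=\varepsilon/(1-R)$ the *load*. It is the number of partial erasures per parity check, and $R$ is below capacity exactly when $t\log_qM<1$.

### B. Communication cost

In a *protocol*, the cells write bits on a public board. The board and public coins determine who writes next, when to stop, and the output word. A bit written by cell $i$ may also depend on $Y_i$ and on private coins. Computation and interaction are unrestricted.

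This model contains message passing on any Tanner graph. Indeed, if the variable-to-check messages are written on the board, everyone can compute the check-to-variable messages. The final decisions take another $\lceil\log q\rceil$ bits per cell.

Let $B^*$ be the infimum of all $b$ for which there are $\mathbb F$-linear codes of rate at least $R$ and lengths $n\to\infty$, with protocols that write at most $bn$ bits on average and have vanishing block error probability.

**Theorem 1.** *(Communication cost of the QPEC)* Fix $\varepsilon,R\in(0,1)$. Let $q\to\infty$ through prime powers, with $M=M(q)$ satisfying
$$M\ge\log^2q,\qquad \limsup\ t\log_qM<1. \tag{1}$$
Then
$$B^*=\begin{cases}\Theta(\log q),& t<1,\\ \Theta(M),& 1<t<2\text{ and }M^2=o(q),\\ \Theta(M\log M),& t>2.\end{cases}$$
For $t\ge3$ and all sufficiently large $q$, the ratio $B^*/(\varepsilon tM\log M)$ lies between two absolute positive constants.

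The theorem follows from Section III-A and Theorems 4 and 13. Note that writing all lists in full takes about $\varepsilon M\log q$ bits per symbol. If $t\ge3$ and the redundancy is at most twice the Shannon minimum, then $t\log M\ge\frac12\log q$. In that case no protocol saves more than an absolute constant factor.

## III. Decoding Protocols for the QPEC

### A. Two basic protocols

**Lemma 2.** Let $\mathcal D\subseteq\mathbb F^n$ be a random set with $|\mathcal D|\le q^{an}$ with probability $1-o(1)$. There is a matrix with $an+o(n)$ rows whose kernel misses $\mathcal D\setminus\{0\}$ with probability $1-o(1)$.

*Proof.* Choose $\lceil an+\sqrt n\rceil$ uniformly random rows and apply the union bound. ∎

We use the lemma with a set $\mathcal D$ that contains the differences between $X$ and all remaining candidates, and whose law does not depend on $X$.

All our protocols begin with each cell writing its symbol, or a flag if it is partially erased. This takes $O(\log q)$ bits per cell. For $t<1$ nothing more is needed: take $\mathcal D$ to be the vectors supported on the flagged cells. Fano's inequality gives $B^*\ge R\log q$, which settles the first case of Theorem 1.

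Alternatively, the flagged cells can write their lists. Taking $\mathcal D=\prod_i\Delta_i$ shows that, at any rate below capacity,
$$B^*=O\big((1+\varepsilon M)\log q\big). \tag{2}$$

### B. Resolving several symbols per check

In one round of *$\kappa$-peeling*, every check with at most $\kappa$ unresolved neighbors resolves all of them. This process is familiar from generalized LDPC codes (see e.g. [14]).

**Lemma 3.** Let $\kappa>t$ be an integer. There are $\delta>0$, integers $D,I$, and Tanner graphs with $n\to\infty$, degrees at most $D$ and at most $(1-R-3\delta)n$ checks, on which $I$ rounds of $\kappa$-peeling leave at most $\delta n$ cells unresolved on average.

*Proof.* We have $\varepsilon<\kappa(1-R)$. Since LDPC ensembles achieve the erasure capacity [15], [16], there are degree polynomials $\lambda,\rho$ with
$$\varepsilon\lambda(1-\rho(1-x))<x\ \text{ on }(0,\varepsilon],\qquad \textstyle\int_0^1\rho\big/\int_0^1\lambda<\kappa(1-R).$$
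Draw $d$ with generating function $\rho$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $V=\min(U_1,\dots,U_d)$. Let $J$ be the first $j\ge d$ for which $V$ is the $\kappa$-th smallest of $U_1,\dots,U_j$.

The event $J=j$ depends only on $d$ and the relative order of $U_1,\dots,U_j$, so it is independent of their order statistics. Hence
$$\Pr(\mathrm{Bin}(J,x)<\kappa)=\Pr(V>x)=\rho(1-x),\qquad \mathbb E\frac{\kappa}{J+1}=\mathbb EV=\int_0^1\rho .$$
Replace $J$ by $\min(J,J_0)$ for a large constant $J_0$. The first probability does not decrease, and $\mathbb E[1/(J+1)]$ grows by at most $1/J_0$.

Now use $\lambda$ for the variable nodes, and give the check at a random edge degree $J+1$. The number of checks per cell is less than $1-R-3\delta$ for some $\delta>0$. Density evolution for $\kappa$-peeling is dominated by $x\mapsto\varepsilon\lambda(1-\rho(1-x))$, so it tends to zero. The lemma follows because the ensemble is locally tree-like [16]. ∎

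**Theorem 4.** *(Upper bounds)* Under the assumptions of Theorem 1, if $t>1$ and $q$ is large, then $B^*=O(\varepsilon tM\log M)$ with an absolute constant. If also $t<2$ and $M^2=o(q)$, then $B^*=O(M)$.

*Proof.* Put $\kappa=\lfloor t\rfloor+1$ and $m=M^{\kappa+1}$. If $m>q$, the first claim follows from (2), so assume $m\le q$ for that claim. Take the graphs of Lemma 3 with all labels equal to 1. Pass $I$ times over the checks, and attempt a check the first time it is found with between 1 and $\kappa$ unresolved neighbors. The sum $a$ of these neighbors is then known.

In an attempt, each of these cells writes a sketch of every element $y$ of its list. Let $p$ be the characteristic, and let $\xi_1,\xi_2,\dots$ be fresh public uniform field elements.

1. If $p\le m$, the sketch is $(\mathrm{Tr}(\xi_jy))_{j\le\lceil\log_pm\rceil}$. A tuple of list elements is accepted if its sketches add up to the sketch of $a$.
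2. If $p>m$, the sketch is $\mathrm{Tr}(\xi_1y)/p$ rounded down to a multiple of $1/m$. A tuple is accepted if its sketches add up to within $\kappa/m$ of $\mathrm{Tr}(\xi_1a)/p$, modulo 1.

A sketch has $O(\kappa\log M)$ bits, and the true tuple is always accepted. If it is the only accepted tuple, the cells write their symbols. Acceptance of a tuple with sum $a+z$, $z\ne0$, implies an event $\mathcal E_z$ that depends only on $z$ and the coins. In case 1, all traces $\mathrm{Tr}(\xi_jz)$ vanish. In case 2, $\mathrm{Tr}(\xi_1z)/p$ is within $2\kappa/m$ of an integer. In both cases $\Pr(\mathcal E_z)\le(4\kappa+1)/m$.

Call a check *bad* if some choice of $e_i\in\Delta_i$ on its neighbors, with between 1 and $\kappa$ nonzero entries, has a sum $z$ such that $z=0$ or $\mathcal E_z$ holds. Attempts fail only at bad checks, and a check is bad with probability at most
$$2^DM^\kappa\Big(\frac1{q-1}+\frac{4\kappa+1}m\Big)=o(1)\qquad(q\to\infty).$$
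Each flagged cell takes part in at most one successful attempt, and each check is attempted at most once. The expected cost per cell is therefore $O(\varepsilon\kappa M\log M)$.

By induction on the rounds, a cell left unresolved is either left by $\kappa$-peeling or lies within distance $2I$ of a bad check. The set of cells of these two kinds depends only on the noise and the coins. Its size has mean at most $1.5\delta n$ for large $q$, and variance $O(n)$ because $D$ and $I$ are bounded. By Lemma 2, another $2\delta n+o(n)$ checks finish the decoding. The rate is at least $R$.

For the second claim, take $\kappa=2$. An attempt on two cells must find the intersection $T=Y_i\cap(a-Y_j)$, and we use the Håstad–Wigderson protocol [6]. The cells alternate. The speaker names the first set, in a fresh public sequence of uniformly random subsets of $\mathbb F$, that contains its current set. The listener intersects its own set with the named one. The expected cost of a turn is linear in the size of the speaker's set, and each of the listener's elements outside $T$ survives with probability $1/2$. After $\lceil\log M\rceil$ turns each, both cells write what remains. This finds $T$ with $O(M+|T|\log q)$ bits on average.

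Now only $z=0$ makes a check bad. The expected number of zero-sum choices at a check is $O(M^2/q)=o(1)$, and this number also bounds $|T|-1$. The rest of the argument is unchanged. ∎

### C. Nonlinear codes

The following multilevel construction (cf. [17]) shows that linearity is essential to the lower bounds.

**Proposition 5.** Assume (1) and $t>1$. For large $q$, there are codes of rate at least $R$, not required to be linear, that are decoded with vanishing block error probability using $O(\log q)$ bits per symbol.

*Proof.* Let $Q$ be a power of two in $[M\log q,2M\log q)$, so that $Q=o(q)$. Choose $Q$ disjoint classes of $\lfloor q/Q\rfloor$ symbols, labeled by GF($Q$). Take all words whose label sequence lies in a linear code of rate $1-\varepsilon-\delta$ that corrects random erasures of probability $\varepsilon$.

The initial messages determine all labels with probability $1-o(1)$. Each flagged cell then writes the element of its list that lies in the correct class, if that element is unique. Cells fail to do so independently, with a probability that is at most $M/Q\le1/\log q$ and does not depend on $X$. By Lemma 2, a matrix with $\delta n$ rows corrects the remaining erasures. Restrict the code to the most frequent syndrome of this matrix. The rate is at least $1-\varepsilon\log_qM-2\delta-o(1)$, which exceeds $R$ for small $\delta$. ∎

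## IV. Decoding Analysis through Symbol Exposure

We first treat the case in which every cell holds a list. Let $\mathcal G$ be a translation-invariant family containing at least half of the $M$-subsets of $\mathbb F$. Let $X$ be uniform on an affine subspace of $\mathbb F^N$ of codimension $r$. Given $X$, the lists $S_i$ are independent and uniform on $\{S\in\mathcal G:X_i\in S\}$.

In the *null model*, the lists are independent and uniform on $\mathcal G$. For a function on $\mathbb F$, the symbol $\mathbb E$ denotes its uniform average.

### A. Balanced protocols

The *density* of a distribution $\nu$ on $\mathcal G$ is $f(x)=\frac qM\,\nu\{S:x\in S\}$, so that $\mathbb Ef=1$. Put $\psi(y)=y\ln y-y+1$, a nonnegative convex function. The next lemma is a form of entropic independence for uniform subsets [18].

**Lemma 6.** If $\nu(S)\le2^b/|\mathcal G|$ for all $S$, then $\mathbb E\psi(f)\le(b+1)/M$.

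*Proof.* By Maclaurin's inequality, the average of $\prod_{x\in S}f(x)$ over all $M$-sets is at most 1. Its $\nu$-average is thus at most $2^{b+1}$. Jensen's inequality gives
$$M\,\mathbb E\psi(f)=\sum_S\nu(S)\sum_{x\in S}\ln f(x)\le(b+1)\ln2.\qquad∎$$

A protocol with private coins is *balanced* if, in the null model, every bit is a fair coin given the previous bits. Consider a partial transcript $v$ in which cell $i$ has written $b_i$ bits. The probability of $v$ given the lists factors as $\prod_i\alpha_i(S_i)$, and balance means that $\alpha_i\le 1$ has average $2^{-b_i}$ over $\mathcal G$. The null posterior of $S_i$ is thus $2^{b_i}\alpha_i/|\mathcal G|$. Denote its density by $f_i$. Every symbol lies in a fraction $M/q$ of $\mathcal G$, so
$$\Pr(v\mid X=x)=\prod_i2^{-b_i}f_i(x_i). \tag{3}$$
When cell $i$ writes a bit $a$, only its own density changes, to $f_i^a$, and $f_i=(f_i^0+f_i^1)/2$.

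**Lemma 7.** A deterministic protocol of length at most $B$ can be simulated by a balanced protocol with two properties:

1. If the output is correct, then finally $f_i(X_i)=q/M$ for all $i$.
2. The length exceeds $3B+7N\log q$ with probability at most $2^{-N}$.

*Proof.* First append $N$ bits, in which each cell says whether its output symbol is in its list. This gives the first property.

Now simulate each bit by arithmetic coding. If its conditional null probability of being 0 is $\pi$, the speaker draws a uniform point from $[0,\pi)$ or $[\pi,1)$, according to the bit. It writes binary digits of this point until the bit is determined. In the null model the point is uniform on $[0,1)$, so the digits are fair. Their number is conditionally dominated by a geometric variable $G$ with $\mathbb E(3/2)^G=3$.

The null probability of exceeding the stated length is therefore at most
$$3^{B+N}(2/3)^{3B+7N\log q}\le q^{-2N}.$$
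The true law of the lists is at most $q^N$ times the null law. ∎

### B. Exposure rules

For $A\subseteq[N]$, let $d(A)$ be the codimension of the support of $X_A$ in $\mathbb F^A$. This function is nondecreasing and supermodular, with $d([N])=r$. For $V$ disjoint from $A$, put $d_A(V)=d(A\cup V)-d(A)$. Given $X_A$, the vector $X_V$ is uniform on an affine space of codimension $d_A(V)$.

Fix $K$ with $e^2\le K<q/M$, and put $L=\ln K-1$. A function $g$ is *admissible* if $g\le K$ and $g=f1_\Gamma$ for some density $f$ and some $\Gamma\subseteq\mathbb F$. For admissible functions $g_i$, define
$$\theta_i=1-\mathbb Eg_i,\qquad Z_A(V)=\mathbb E\Big[\prod_{i\in V}g_i(X_i)\,\Big|\,X_A=x_A\Big].$$
Given $c_0\ge1$ and $0<\gamma\le1$, put
$$\Lambda=(48c_0)^{2/\gamma},\qquad \eta=1/(c_0\Lambda).$$

An *exposure rule* specifies a family of *closed* subsets of $[N]$, including an initial set $A_0$. For each closed $A$ it specifies a partition of $[N]\setminus A$ into *clusters*, and for each cluster $W$ a closed *successor* $A'\supseteq A\cup W$. With $F=A'\setminus(A\cup W)$, we require the following.

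- **(R1)** Each cluster of $A'$ is a union of clusters $V$ of $A$, and these satisfy $d_{A'}(V)=d_A(V)$.
- **(R2)** For all admissible functions and all possible conditioning values,
$$|Z_A(W)-1|\le c_0\sum_{i\in W}(\theta_i+\eta),\qquad Z_{A\cup W}(F)\le c_0^{|F|}.$$
- **(R3)** Every chain of successors from $A_0$ to $[N]$ has at least $\gamma N$ steps.

**Lemma 8.** *(Exposure lemma)* Suppose that an exposure rule exists and $\gamma\eta LM\ge100\log q$. Then any protocol outputs $X$ within $\gamma\eta LMN/10$ bits with probability at most $2^{1-N}$.

*Proof.* Fix the coins, truncate the protocol at $B=\gamma\eta LMN/10$ bits, and apply Lemma 7. Stop the balanced protocol after $T=3B+7N\log q$ bits, which loses probability at most $2^{-N}$. Put $b=\lfloor\eta LM\rfloor-1$. The hypothesis gives $T\le\gamma Nb/2$.

**1) The observer.** Let $\Gamma_i$ be the set of symbols at which $f_i$ has never exceeded $K$, and put $g_i=f_i1_{\Gamma_i}$. An observer watches the board and is told $X_A$ for a growing closed set $A$, starting from $A_0$. This does not affect the protocol. Write $U=[N]\setminus A$. For $i\in U$, the observer passes to the successor for the cluster of $i$ in two situations:

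- *Hit:* a bit written by $i$ removes $X_i$ from $\Gamma_i$.
- *Timeout:* cell $i$ has written $b$ bits and is still in $U$. This is a separate step, taken before the next bit.

Let $\ell$ count the hits. Given the transcript, the observer's history says exactly that $X_A=x_A$ and that $X_i\in\Gamma_i$ for all $i\in U$. By (3), the observer's posterior probability of $x_U$ is
$$\Pr(X_U=x_U\mid X_A=x_A)\,\frac{\prod_{i\in U}g_i(x_i)}{Z_A(U)}. \tag{4}$$

A correct output forces $U=\emptyset$, since then $f_i(X_i)=q/M>K$ for all $i$. There are at most $T/b\le\gamma N/2$ timeouts. By (R3), a correct output therefore requires $\ell\ge\gamma N/2$.

**2) A potential for one cell.** For $i\in U$, put
$$u_i=2+\frac{\theta_i}\eta-\frac1{\eta L}\,\mathbb E\big[\psi(f_i)1_{\mathbb F\setminus\Gamma_i}\big].$$
Since $b_i\le b$, Lemma 6 gives $u_i\ge1+\theta_i/\eta$. When $i$ writes a bit, its two possible new values satisfy
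$$(u_i^0+u_i^1)/2\le u_i. \tag{5}$$
To see this, note that $\theta_i=\mathbb E[f_i1_{\mathbb F\setminus\Gamma_i}]$. On the old complement of $\Gamma_i$, the mass of $f_i$ is preserved on average, and that of $\psi(f_i)$ does not decrease, by convexity. The newly removed symbols contribute at most zero, because $\psi(y)\ge Ly$ for $y>K$.

**3) The global potential.** For a cluster $W$, define
$$w(W)=\Lambda\,(Z_A(W)-1)+2\sum_{i\in W}u_i.$$
By (R2),
$$1\le\sum_{i\in W}u_i\le w(W)\le3\sum_{i\in W}u_i. \tag{6}$$
We show that
$$\Phi=\frac{\Lambda^\ell\,c_0^{|U|}}{Z_A(U)}\prod_{W}6w(W)$$
is a supermartingale for the observer.

First consider the product when the observer passes to the successor for $W$. A surviving cluster that does not merge keeps its value of $w$: by (R1), its old and new conditional supports are nested affine spaces of equal dimension. If $V_1,\dots,V_j$ merge, with $j\ge2$, then (6) bounds the new factor by
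$$18\sum_kw(V_k)\le18j\prod_kw(V_k)\le\prod_k6w(V_k).$$
The factors of clusters that disappear are at least 1. Thus the new product is at most the old product with the factor $6w(W)$ removed.

Write $\Phi=\Phi_*\,w(W)$. Consider an event $\mathcal E$ on which this successor is taken. Suppose that its joint probability with $x_U$ is given by (4), with $\prod_{i\in W}g_i(x_i)$ replaced by some $G(x_W)\ge0$. The probability of $\mathcal E$ together with exposed values $x_W,x_F$ is then
$$\Pr(x_W,x_F\mid x_A)\,G(x_W)\prod_{j\in F}g_j(x_j)\,\frac{Z_{A'}(U')}{Z_A(U)},$$
where $U'=[N]\setminus A'$. The factor $Z_{A'}(U')$ cancels the denominator of the new potential $\Phi'$. Summing over $x_F$ costs at most $c_0^{|F|}$ by (R2), which the decrease of $|U|$ absorbs. Hence, if $\ell'$ is the new number of hits,
$$\mathbb E[\Phi'1_{\mathcal E}\mid\text{history}]\le\tfrac16\Lambda^{\ell'-\ell}\,\Phi_*\,\mathbb E[G(X_W)\mid X_A=x_A]. \tag{7}$$

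**4) One step.** A bit written by a cell in $A$ leaves $\Phi$ unchanged. At a timeout, $G=\prod_{i\in W}g_i$. Its expectation is $Z_A(W)\le1+\Lambda^{-1}\sum_{i\in W}u_i\le2w(W)$, so (7) is at most $\Phi$.

Finally, suppose that $i\in W$ writes a bit. For $a\in\{0,1\}$, let a superscript $a$ denote quantities computed with the new $g_i^a$ and $u_i^a$. Let $\widetilde Z^a$ be $Z_A(W)$ computed with $f_i^a1_{\Gamma_i}$ in place of $g_i$, using the old $\Gamma_i$. Then $(\widetilde Z^0+\widetilde Z^1)/2=Z_A(W)$.

Bit $a$ occurs without a hit with probability $Z_A^a(U)/(2Z_A(U))$. This outcome contributes at most $\Phi_*w^a(W)/2$ to the expectation of $\Phi'$. For bit $a$ with a hit, apply (7) with
$$G=\tfrac12\big(f_i^a1_{\Gamma_i}-g_i^a\big)\prod_{j\in W\setminus\{i\}}g_j.$$
The four contributions add up to at most
$$\frac{\Phi_*}2\sum_a\Big[w^a(W)+\Lambda\big(\widetilde Z^a-Z^a_A(W)\big)\Big]
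=\Phi_*\Big[\Lambda(Z_A(W)-1)+\sum_a\sum_{j\in W}u_j^a\Big],$$
which is at most $\Phi$ by (5).

**5) Conclusion.** Initially $g_i=1$, $u_i=2$ and $w(W)=4|W|$, so $\Phi\le(24c_0)^N$. After a correct output, $\Phi=\Lambda^\ell\ge(48c_0)^N$. The number of steps is bounded, so Markov's inequality bounds the probability of this by $2^{-N}$. ∎

## V. Exposure Rules and Lower Bounds

### A. Load above one

**Proposition 9.** Let $t>1$, $N\ge\frac{t+1}2r$ and $M\le q/8$. There is an exposure rule with $K=e^2$, $c_0=8$ and $\gamma=\frac{t-1}{t+1}$.

*Proof.* Call $A$ closed if $X_A$ determines no symbol outside $A$. Let $A_0$ consist of the constant coordinates, and let the clusters be singletons. The successor for $\{i\}$ consists of all coordinates determined by $X_{A\cup\{i\}}$.

By linearity, each symbol outside a closed set $A$ is uniform given $X_A$. This gives (R1) and $Z_A(\{i\})=1-\theta_i$. The second part of (R2) holds because $g_j\le K\le8$. Each step raises the dimension of the support of $X_A$ by one, so a full chain has $N-r\ge\gamma N$ steps. ∎

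### B. Two Fourier estimates

To gain the factor $\log M$, we need $K$ to be a power of $M$ while $c_0$ stays bounded. Fix a nontrivial additive character $\chi$, and write $\hat g(\xi)=\mathbb E_x[g(x)\overline{\chi(\xi x)}]$. Put $\beta=M^{-1/5}$, and call an $M$-set $S$ *flat* if
$$\Big|\sum_{x\in S}\chi(\xi x)\Big|\le\beta M\quad\text{for all }\xi\ne0.$$
Flatness is translation invariant. By Hoeffding's inequality for sampling without replacement, the fraction of sets that are not flat is at most $4q\exp(-M^{3/5}/4)$. This is $o(1)$ when $M\ge\log^2q$. In this subsection and the next, $\mathcal G$ is the family of flat sets.

**Lemma 10.** *(Restriction estimate)* Let $\sigma>2$ and $K=\beta^{-(\sigma-2)/4}$. Every admissible $g$, with $\theta=1-\mathbb Eg$, satisfies
$$\Big(\sum_{\xi\ne0}|\hat g(\xi)|^\sigma\Big)^{1/\sigma}\le\sqrt{3\theta}+\zeta,\qquad \zeta=\sqrt{2\beta}+(9\beta)^{\frac{\sigma-2}{4\sigma}}.$$

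*Proof.* Write $g=f1_\Gamma$. Flatness gives $|\hat f(\xi)|\le\beta$ for $\xi\ne0$. Hence, if $P(x)=\sum_{\xi\in\Omega}a_\xi\chi(\xi x)$ with $\sum|a_\xi|^2=1$, then $\mathbb E[f|P|^2]\le1+\beta|\Omega|$. Cauchy–Schwarz and duality give, for every $J\subseteq\mathbb F$,
$$\sum_{\xi\in\Omega}|\widehat{f1_J}(\xi)|^2\le(1+\beta|\Omega|)\,\mathbb E[f1_J]. \tag{8}$$

Let $\Omega$ consist of the $\lceil1/\beta\rceil$ nonzero frequencies at which $|\hat g|$ is largest, so that $1\le\beta|\Omega|\le2$. By (8) with $J=\mathbb F\setminus\Gamma$, the $\ell^2$ norm of $\hat g$ on $\Omega$ is at most $\sqrt{3\theta}+\sqrt{2\beta}$. This also bounds its $\ell^\sigma$ norm there.

By (8) with $J=\Gamma$, every other nonzero frequency has $|\hat g|^2\le3\beta$. Parseval's identity gives $\sum|\hat g|^2\le K$. These frequencies therefore contribute at most $K(3\beta)^{(\sigma-2)/2}=(9\beta)^{(\sigma-2)/4}$ to the sum of $\sigma$-th powers. ∎

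The second estimate is a special case of the inequality in [12]. We include its short entropy proof.

**Lemma 11.** *(Brascamp–Lieb inequality)* Let $\mathcal D\subseteq\mathbb F^m$ be a subspace. Suppose that for every $V\subseteq[m]$, the words of $\mathcal D$ supported in $V$ form a space of dimension at most $|V|/\sigma$. Then, for nonnegative functions $\varphi_i$,
$$\sum_{h\in\mathcal D}\prod_i\varphi_i(h_i)\le\prod_i\Big(\sum_\xi\varphi_i(\xi)^\sigma\Big)^{1/\sigma}.$$

*Proof.* Assume the left side is positive, and draw $h$ with probability proportional to its term. Order the coordinates so that the entropies $H(h_i)$ are nondecreasing. Let $I$ be the set of coordinates that are not linear functions of the earlier ones on $\mathcal D$.

The number $|I\cap\{j,\dots,m\}|$ is the dimension of the words supported in $\{j,\dots,m\}$, so it is at most $(m-j+1)/\sigma$. Summation by parts gives
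$$H(h)\le\sum_{i\in I}H(h_i)\le\frac1\sigma\sum_iH(h_i).$$
The logarithm of the left side of the lemma equals $H(h)+\sum_i\mathbb E\ln\varphi_i(h_i)$. Finally, $H(h_i)+\mathbb E\ln\varphi_i(h_i)^\sigma\le\ln\sum_\xi\varphi_i(\xi)^\sigma$ by Jensen's inequality. ∎

### C. Load above two

Exposing one symbol of a weight-three check leaves a weight-two check, to which the estimates above do not apply. The clusters below group such symbols, so that they are exposed together.

**Proposition 12.** Fix $t>2$, and put
$$s=\frac{t+6}{t-2},\qquad c_0=4^s+1,\qquad \gamma=\frac{t-2}{2s(t+2)},\qquad K=M^{(t-2)/160}.$$
If $q$ is large, $\log^2q\le M\le q^{1/t}$ and $N\ge\frac{t+2}2r$, then there is an exposure rule with these parameters.

*Proof.* Put $\tau=2+(t-2)/4$ and $\sigma=(\tau+2)/2$. Then $s=\tau/(\tau-2)$, and $K$ is as in Lemma 10. For large $q$ we have $e^2\le K<q/M$ and $\zeta^2\le\eta$.

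**Closed sets.** Call $A$ closed if $d_A(V)\le|V|/\tau$ for all $V$ disjoint from $A$. For any $A$, let $\mathrm{cl}(A)$ be a superset $A''$ that maximizes $\tau d(A'')-|A''|$. By maximality, $\mathrm{cl}(A)$ is closed and
$$|\mathrm{cl}(A)\setminus A|\le\tau\big(d(\mathrm{cl}(A))-d(A)\big). \tag{9}$$
Take $A_0=\mathrm{cl}(\emptyset)$ and $A'=\mathrm{cl}(A\cup W)$.

**Clusters.** For closed $A$, the integer-valued function $e_A(V)=|V|-2d_A(V)$ is submodular and satisfies $e_A(V)\ge|V|/s$. In particular, it is at least 1 on nonempty sets. Call $V$ *tight* if $e_A(V)=1$. Singletons are tight, and by submodularity the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $[N]\setminus A$. They are the clusters, and each has size at most $s$.

**Proof of (R1).** Put $G=A'\setminus A$, and let $V$ be a cluster of $A$ that is not contained in $G$. Then
$$1\le e_{A'}(V\setminus G)=e_A(V\cup G)-e_A(G)\le1-e_A(V\cap G).$$
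Hence $V\cap G=\emptyset$ and $V$ is tight for $A'$. This gives (R1).

**Proof of (R2).** The conditional law of $X_W$ is uniform on an affine space. Let $\mathcal D$ be the annihilator of its direction space. Fourier expansion gives
$$Z_A(W)=\sum_{h\in\mathcal D}\omega_h\prod_{i\in W}\hat g_i(h_i),\qquad|\omega_h|=1,\quad\omega_0=1. \tag{10}$$
The words of $\mathcal D$ supported in $V$ form a space of dimension $d_A(V)\le|V|/\tau\le|V|/\sigma$. In particular, nonzero words have weight at least three.

The zero word contributes $\prod_i(1-\theta_i)$, which is within $\sum_i\theta_i$ of 1. Put $y_i=\sqrt{3\theta_i}+\zeta\le3$. By Lemmas 10 and 11, the words with support exactly $V\neq\emptyset$ contribute, in absolute value, at most
$$\prod_{i\in V}y_i\le3^{|V|-2}\max_{i\in W}y_i^2\le3^{|V|}\sum_{i\in W}(\theta_i+\eta).$$
Since $\sum_{V\subseteq W}3^{|V|}\le4^s$, the first inequality of (R2) follows.

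For the second, take a nonempty $V\subseteq F$ and put $j=d_{A\cup W}(V)$. Maximality of $W$ gives $e_A(W\cup V)\ge2$, that is, $2j\le|V|-1$. Since $A$ is closed and $W$ is tight,
$$\tau\big(j+d_A(W)\big)\le|V|+|W|=|V|+2d_A(W)+1,$$
so $\tau j\le|V|+1$. Adding the two inequalities gives $j\le|V|/\sigma$. Expand $Z_{A\cup W}(F)$ as in (10) and apply Lemma 11. Each factor is at most $1+y_i\le4$, so $Z_{A\cup W}(F)\le4^{|F|}$.

**Proof of (R3).** By (9), the closure operations along a chain add at most $\tau r$ cells in total. A full chain therefore has at least $(N-\tau r)/s\ge\gamma N$ steps. ∎

### D. The converse for the QPEC

**Theorem 13.** *(Strong converse)* Fix $\varepsilon,R\in(0,1)$ with $t>1$. There are $c,c'>0$ such that the following holds for all large $q$ and all $\log^2q\le M\le q^{1/t}$. For every linear code of length $n$ and rate at least $R$, any protocol outputs $X$ within $cnM$ bits with probability at most $3e^{-c'n}$.

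If $t>2$, the same holds with $cnM\log M$ bits. In this statement, for $t\ge3$, the constant $c$ can be taken to be an absolute multiple of $\varepsilon t$.

*Proof.* For the first statement, let $\mathcal G$ contain all $M$-sets and put $t'=(t+1)/2$. For the second, let $\mathcal G$ be the flat sets and put $t'=(t+2)/2$.

Let $E=\{i:Y_i\in\mathcal G\}$ and $N=|E|$. By translation invariance, $E$ is independent of $X$, and it contains each cell independently with probability $\varepsilon(1-o(1))$. Since $t'<t$, except with probability exponentially small in $n$ we have
$$N\ge t'(1-R)n\ge\varepsilon n/2.$$

Condition on such an $E$, on the coins, and on the symbols and outputs outside $E$. The bits of the cells outside $E$ are now functions of the board, and can be omitted. The vector $X_E$ is uniform on an affine space of codimension $r\le(1-R)n\le N/t'$, and its lists have the law of Section IV.

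Apply Lemma 8 with Proposition 9, where $L=1$, or with Proposition 12, where $L\ge(t-2)\ln M/320$ for large $q$. The condition $\gamma\eta LM\ge100\log q$ holds because $M\ge\log^2q$. Decoding within $\gamma\eta LM\varepsilon n/20$ bits thus has conditional probability at most $2^{1-\varepsilon n/2}$.

For $t\ge3$ we have $s\le9$, $\gamma\ge1/90$ and $t-2\ge t/3$. Hence $\gamma\eta$ is bounded below by an absolute constant, which gives the last claim. ∎

Markov's inequality turns Theorem 13 into the lower bounds on $B^*$, completing the proof of Theorem 1. The converse also covers the weaker success criterion used in density evolution.

**Corollary 14.** Fix parameters as in Theorem 13, with $q$ sufficiently large. Suppose that message-passing decoders for linear codes of rate at least $R$ have vanishing symbol error probability as $n\to\infty$. Then, for large $n$, the variable nodes send on average at least $cM/3$ bits each, summed over all edges and iterations. For $t>2$ the bound is $cM\log M/3$.

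*Proof.* Otherwise, the board simulation of Section II-B has expected length at most half of the bound in Theorem 13. With probability at least $1/2-o(1)$, it stays within that bound and makes $o(n)$ symbol errors. Guess the error vector uniformly from a Hamming ball of radius $o(n)$, using public coins. This outputs $X$ with probability $e^{-o(n)}$, contradicting Theorem 13. ∎

## VI. Conclusion

For large alphabets with $M\ge\log^2q$, long messages are unavoidable when a linear code operates a fixed distance above the erasure capacity. Between loads one and two, and for $M^2=o(q)$, a constant number of bits per candidate is necessary and sufficient. Above load two, order $\log M$ bits per candidate are necessary and sufficient. Nonlinear codes avoid both costs.

The constants in our lower bounds are very small, so the results describe growth rates and do not give useful numbers at present memory alphabet sizes. We have not determined the cost at $t=1$, at $t=2$, or for $1<t<2$ when $M$ is of order $\sqrt q$ or larger.
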